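# Learning NFA from Minimal Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm NL\* infers the canonical residual finite-state automaton (RFSA) of a regular language. This automaton can be exponentially smaller than the minimal DFA, but the cost of learning it is bounded only in terms of the DFA. We ask whether a teacher that returns shortest, or length-lexicographically least, counterexamples lets the learner avoid this cost. Call an NFA *prompt* if the first words that lead to a state lead to no other state. Every DFA is prompt, and prompt NFA can be exponentially smaller than deterministic, unambiguous and weighted automata. If the target has a prompt NFA with $g$ states, we learn its canonical RFSA in polynomial time with $O(|\Sigma|g^2)$ equivalence queries. With least counterexamples, no membership queries are needed and the bound is optimal. NL\* can need exponential time with the same teacher. If local pseudorandom generators exist, the result fails for arbitrary counterexamples, and it fails if the first words may lead to two states.

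## 1 Introduction

Automata learning is used in verification to construct assumptions, interfaces and invariants. The standard method is Angluin's L\* [1], which infers the minimal deterministic automaton (DFA) of a language from membership and equivalence queries. Since a non-deterministic automaton (NFA) often serves as well, Bollig, Habermehl, Kern and Leucker [5] proposed NL\*. It infers the canonical *residual finite-state automaton* (RFSA) of Denis, Lemay and Terlutte [9], whose size $k$ may be logarithmic in the size $n$ of the minimal DFA.

The guarantee for NL\* does not reflect this saving. It is $O(n^2)$ equivalence queries, although the experiments in [5] needed far fewer. The bounds for other exact learners of NFA are also polynomial in the size of a DFA, either for the language [19, 6] or for its reversal [15]; see the discussion in [16]. Weighted automata over a field can be learned at a cost polynomial in their own size [3], and this covers unambiguous NFA. General NFA cannot, under cryptographic assumptions [2].

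These results allow the teacher to choose any counterexample. A teacher implemented by breadth-first search returns a shortest one. Ibarra and Jiang [12] showed that DFA can be learned from length-lexicographically least counterexamples alone. Birkendorf, Böker and Simon [4] reduced the number of counterexamples from $|\Sigma|n^3$ to $|\Sigma|n^2$. For DFA, then, a good choice of counterexamples replaces membership queries. We ask whether it does more for RFSA: *can it guarantee that the saving in states is also a saving in the cost of learning?*

We show that it can for *prompt* NFA, in which the first words that lead to a state lead to no other state. In the length-lexicographic order, this says that the automaton is deterministic along its breadth-first search tree. It may branch on all other transitions. If $g$ is the size of a smallest prompt NFA for the target, then $k\le g\le n$.

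Our algorithm, NL$^{\min}$, returns the canonical RFSA after $O(|\Sigma|g^2)$ equivalence queries. Its hypotheses have at most $2g$ states, and its running time is polynomial in $g$ and the length of the counterexamples. With shortest counterexamples it also asks membership queries. With least counterexamples it asks none, so the bound of [4] holds, up to a constant factor, with $g$ in place of $n$. There are languages for which all the size measures in the bounds above are at least $2^g-1$. We know of no earlier exact learner that is polynomial on such a class.

We also show that the number of queries is optimal, and that NL\* does not have this guarantee. Under a cryptographic assumption, both the condition on the teacher and the condition on the automaton are needed. In particular, $g$ cannot be replaced by $k$.

Several ingredients come from earlier work. The offline algorithm DeLeTe2 [10] scans prefixes in order and aims at an automaton between the canonical RFSA and the minimal DFA. Prefix-closed generating sets of residuals are used for stochastic languages in [8]. Starting with all transitions and deleting those refuted by counterexamples is the approach of [19], and we locate them by the binary search of [18]. That a least counterexample classifies all smaller words is basic to [12, 4].

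The new difficulty is deciding when to create a state. A DFA learner may do so whenever it meets a new residual. We may do so only if the residual is not a union of earlier residuals, including ones that the learner has never found. Lemma 3 shows that a single equivalence query, on a combination of two hypotheses, gives this assurance.

## 2 Preliminaries

Throughout, $\Sigma$ is a finite alphabet, $\epsilon$ is the empty word, and $L\subseteq\Sigma^*$ is the regular language to be learned.

### 2.1 Automata and Residuals

For an NFA $\mathcal A=(Q,Q_0,F,\delta)$, we write $\delta(u)$ for the set of states reached from $Q_0$ by $u$, and $L_q$ for the language accepted from $q$. If $q\in\delta(u)$, then $u$ is an *access word* of $q$. The size of an automaton is its number of states.

The *residual* of a word $u$ is $u^{-1}L=\{v\mid uv\in L\}$. It is *prime* if it is not the union of the residuals strictly contained in it. We allow empty unions, so $\emptyset$ is not prime.

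**Definition 1 (RFSA [9]).** *An NFA for $L$ is an* RFSA *if every $L_q$ is a residual of $L$. The* canonical RFSA *$\mathcal R(L)$ has the prime residuals as states. A state $P$ is initial if $P\subseteq L$ and final if $\epsilon\in P$. There is an $a$-transition from $P$ to $P'$ if $P'\subseteq a^{-1}P$.*

By [9], $\mathcal R(L)$ accepts $L$, and no RFSA for $L$ is smaller. We denote its size by $k$ and that of the minimal DFA by $n$.

### 2.2 Orders and Teachers

For a total preorder $\preceq$, we write $\prec$ for its strict part and $\sim$ for its equivalence.

**Definition 2 (Admissible Order).** *A total preorder $\preceq$ on $\Sigma^*$ is* admissible *if it is decidable in polynomial time, has no infinite strictly decreasing chain, and satisfies, for all words $u,u',v$,*
$$u\preceq uv\qquad\text{and}\qquad u\preceq u'\iff uv\preceq u'v .$$

It follows that $u\prec u'$ implies $uv\prec u'v$. We have three examples in mind:

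- the *length order*, which compares lengths only;
- the *shortlex order*, which breaks ties in length lexicographically;
- the *trivial order*, in which all words are equivalent.

We fix an admissible order and adjoin an element $\infty$ strictly above all words. An automaton is *correct below $z$* if it agrees with $L$ on all words $\prec z$.

**Definition 3 (Teacher).** *A* $\preceq$-teacher *answers membership queries for $L$. To an equivalence query $\mathrm{EQ}(\mathcal A)$ it replies $\infty$ if $L(\mathcal A)=L$. Otherwise it returns a $\preceq$-minimal word on which $\mathcal A$ and $L$ disagree. This counterexample is* positive *if it is in $L$, and* negative *otherwise.*

Thus $\mathcal A$ is always correct below $\mathrm{EQ}(\mathcal A)$. The trivial order gives Angluin's teacher. Let $m\ge2$ bound the lengths of the counterexamples. As in [1], a polynomial time bound must hold at every moment of a run, in terms of the counterexamples received so far.

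## 3 Learning of Prompt Automata

### 3.1 From Irreducible Words to Prompt NFA

**Definition 4 (Prompt NFA).** *An NFA is* prompt *if all its states are reachable and, for each state $q$, every $\preceq$-minimal access word $u$ of $q$ satisfies $\delta(u)=\{q\}$.*

For such $u$ we have $L_q=u^{-1}L$, so prompt NFA are RFSA. Every DFA without unreachable states is prompt. An NFA that is prompt for the length order is also prompt for the shortlex order.

The size of a smallest prompt NFA can be read off the language.

**Definition 5 (Irreducible Word).** *A word $u$ is* reducible *if*
$$u^{-1}L=\bigcup\{x^{-1}L\mid x\prec u,\ x^{-1}L\subseteq u^{-1}L\},$$
*and* irreducible *otherwise. We denote by $g$ the number of distinct residuals of irreducible words.*

**Lemma 1.**

1. *The residual of a reducible word $u$ is a union of residuals of irreducible words $\prec u$.*
2. *Let $u$ be irreducible and let $u'$ have the same residual. Then $u'$ is irreducible iff $u'\sim u$.*
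3. *Prefixes of irreducible words are irreducible.*

*Proof:* Part 1 follows by well-founded induction. For part 2, the larger of two inequivalent words with the same residual is reducible, and reducibility depends only on the residual and the $\sim$-class. For part 3, if $u^{-1}L=\bigcup_i x_i^{-1}L$ with all $x_i\prec u$, then $(uv)^{-1}L=\bigcup_i(x_iv)^{-1}L$ with all $x_iv\prec uv$. □

**Theorem 1.** *A smallest prompt NFA for $L$ has exactly $g$ states. In particular, $k\le g\le n$.*

*Proof:* Consider a prompt NFA for $L$, and choose a minimal access word $u_q$ for each state $q$. For any word $u$, we have $u^{-1}L=\bigcup_{q\in\delta(u)}u_q^{-1}L$, where all $u_q\preceq u$. If $u$ is irreducible, some $q\in\delta(u)$ has $u_q\sim u$. Then $\delta(u)=\{q\}$ and $u^{-1}L=L_q$. So there are at least $g$ states.

Conversely, let $G$ contain one irreducible representative of each of the $g$ residuals. For a word $s$, define $\tau(s)\subseteq G$ as follows. If $s$ is irreducible, $\tau(s)$ consists of its representative. Otherwise, it consists of all $r\in G$ with $r\prec s$ and $r^{-1}L\subseteq s^{-1}L$. By Lemma 1, $s^{-1}L=\bigcup_{r\in\tau(s)}r^{-1}L$.

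Take the NFA with states $G$, initial states $\tau(\epsilon)$, final states $G\cap L$, and $\delta(r,a)=\tau(ra)$. Induction on word length gives $L_r=r^{-1}L$, so it accepts $L$. A run $r_0,\dots,r_j$ on $u=a_1\cdots a_j$ gives a chain
$$u\ \succeq\ r_0a_1\cdots a_j\ \succeq\ r_1a_2\cdots a_j\ \succeq\ \cdots\ \succeq\ r_j .$$
A step is strict if it uses $\tau(s)$ for a reducible $s$. Hence, if $u\sim r_j$, all the sets $\tau(s)$ used are singletons, and $\delta(u)=\{r_j\}$.

By Lemma 1(2,3) and induction on length, every irreducible word reaches its representative. In particular, each $r\in G$ is an access word of itself. The minimal access words of $r$ are therefore equivalent to $r$, and the NFA is prompt. □

Prompt NFA can be much smaller than the other models mentioned in the introduction.

**Proposition 1.** *For every $t\ge2$, there is a language with a $t$-state NFA that is prompt for the length order, such that:*

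1. *a DFA for it, a DFA for its reversal, and an NFA for its complement each need $2^t$ states;*
2. *an unambiguous NFA for it, or a weighted automaton over any field for its characteristic function, needs $2^t-1$ states.*

*Proof:* The states are $0,\dots,t-1$, and only $0$ is initial and final. The letter $a$ leads from $i$ to $i+1 \bmod t$. The letter $b$ loops at every state and also leads from $1$ to $0$. The letter $c$ loops at every state except $0$, where it has no transition. The only shortest access word of $i$ is $a^i$, so the NFA is prompt.

Applied to a set of states, $a^{t-i}ba^i$ adds $i$ if $i+1 \bmod t$ is present, and $a^{t-i}ca^i$ removes $i$. Hence every set $X$ equals $\delta(u_X)$ for some word $u_X$. By the same argument for the reversed automaton, every set $Y$ is the set of states accepting some word $v_Y$. We have $u_Xv_Y\in L$ iff $X\cap Y\ne\emptyset$.

This matrix has $2^t$ distinct rows and $2^t$ distinct columns, which gives the DFA bounds. The pairs with $Y$ the complement of $X$ form a fooling set for the complement of $L$. Finally, the disjointness matrix is a Kronecker power of an invertible $2\times2$ matrix. Ours is the all-ones matrix minus this one, so it has rank at least $2^t-1$ over every field. This bounds the size of weighted automata, and unambiguous NFA are weighted automata over $\mathbb Q$. □

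### 3.2 From Diagrams to Hypotheses

In place of an observation table, the learner stores a set of conjectured inclusions between residuals.

**Definition 6 (Diagram).** *Let $U$ be a finite, possibly empty, prefix-closed set of words. The words in $\{\epsilon\}\cup U\Sigma$ are its* slots. *A* link *is a pair $(s,r)$ of a slot $s$ and a word $r\in U$. It is* backward *if $r\preceq s$, and* valid *if $r^{-1}L\subseteq s^{-1}L$.*

*A* diagram *is a pair $(U,\Lambda)$, where $\Lambda$ is a set of links. Its automaton $\mathcal H$ has states $U$, final states $U\cap L$, and*
$$Q_0=\{r\mid(\epsilon,r)\in\Lambda\},\qquad \delta(p,a)=\{r\mid(pa,r)\in\Lambda\}.$$

In this subsection, $\delta$ and $L_r$ refer to $\mathcal H$.

**Lemma 2.** *Let $r\in\delta(x)$. If all links in $\Lambda$ are backward, then $r\preceq x$. If all are valid, then $r^{-1}L\subseteq x^{-1}L$.*

*Proof:* Use induction on $|x|$. Both relations are transitive and are preserved by appending a letter to both words. □

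The learner deletes a link only after refuting it. We keep track of how large the refuting words are.

**Definition 7 (Justified Diagram).** *A diagram is* $z$-justified *if all links in $\Lambda$ are backward and, for every backward link $(s,r)\notin\Lambda$, there is a word $v$ with*
$$rv\in L,\qquad sv\notin L,\qquad sv\preceq z .$$

Such a diagram contains all valid backward links, including $(u,u)$ for each $u\in U$. It follows that $u\in\delta(u)$ for $u\in U$, and that $r\in\delta(s)$ for $(s,r)\in\Lambda$.

The next construction uses a second automaton $\mathcal K$ to test all links of $\mathcal H$ at once. It runs $\mathcal H$ on a prefix of the input, replaces that prefix by the name of the state reached, and passes the result to $\mathcal K$.

**Definition 8 (Splice).** *For an NFA $\mathcal K$, the* splice *$\mathcal H\triangleright\mathcal K$ is an NFA for*
$$L(\mathcal K)\ \cup\ \{xv\mid rv\in L(\mathcal K)\text{ for some }r\in\delta(x)\}.$$

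To build it, take the disjoint union of the two automata, with only the final states of $\mathcal K$ final. Add $\epsilon$-moves from each $r\in U$ to the states that $\mathcal K$ reaches on the word $r$. Eliminating these moves creates no new states.

**Definition 9 (Stuck Pair).** *A slot $s$ and a word $v$ form a* stuck pair *if $sv\in L$, but no link $(s,r)\in\Lambda$ has $v\in L_r$.*

The following lemma is the main step. It shows that a word is irreducible without inspecting the smaller words, of which there may be exponentially many.

**Lemma 3.** *Let the diagram be $z$-justified, let $\mathcal K$ and $\mathcal H\triangleright\mathcal K$ be correct below $z$, and let $\mathcal H$ be correct below $w$. If $(s,v)$ is stuck and $sv\preceq w$, then $s$ is irreducible.*

*Proof:* Suppose that $s$ is reducible. Then there is a word $x\prec s$ with
$$v\in x^{-1}L\subseteq s^{-1}L .$$
Since $xv\in L$ and $xv\prec sv\preceq w$, the automaton $\mathcal H$ accepts $xv$. Choose $r\in\delta(x)$ with $v\in L_r$. By Lemma 2, $r\preceq x\prec s$, so the link $(s,r)$ is backward. It is not in $\Lambda$, because $(s,v)$ is stuck. Hence there is a word $v'$ with $rv'\in L$, $sv'\notin L$ and $sv'\preceq z$. We have
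$$rv'\preceq xv'\prec sv'\preceq z .$$
As $\mathcal K$ is correct below $z$, it accepts $rv'$. Therefore $\mathcal H\triangleright\mathcal K$ accepts $xv'$. As the splice is correct below $z$, we get $xv'\in L$. Now $x^{-1}L\subseteq s^{-1}L$ gives $sv'\in L$, a contradiction. □

The next three lemmas supply the procedures of the algorithm. Each procedure takes polynomial time.

**Lemma 4 (Cut).** *Let the diagram be $z$-justified. Suppose we are given a word $y=xv\notin L$ with $y\preceq z$, and a run of $\mathcal H$ on $x$ ending in a state $r$ with $rv\in L$. Then we can delete one link so that the diagram remains $z$-justified. This takes $O(\log(|y|+2))$ membership queries, all on words $\preceq z$.*

*Proof:* Let $x=a_1\cdots a_j$, and let the run be $r_0,\dots,r_j$. Put $s_0=\epsilon$, $s_i=r_{i-1}a_i$ and $v_i=a_{i+1}\cdots a_jv$. Define $y_{-1}=y$ and $y_i=r_iv_i$ for $0\le i\le j$. Then $(s_i,r_i)\in\Lambda$ and $y_{i-1}=s_iv_i\succeq y_i$. So all these words are $\preceq z$.

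Since $y_{-1}\notin L$ and $y_j\in L$, binary search finds an $i$ with $y_{i-1}\notin L$ and $y_i\in L$. Delete $(s_i,r_i)$. The word $v_i$ justifies this. □

**Lemma 5 (Grow).** *Let the diagram be $z$-justified, and let $\mathcal K$ and $\mathcal H\triangleright\mathcal K$ be correct below $z$. Let $w=\mathrm{EQ}(\mathcal H)$ be a positive counterexample with $w\preceq z$. If all words in $U$ are irreducible, we can add to $U$ an irreducible slot whose residual differs from all of theirs, keeping the diagram $z$-justified. This takes at most $|U|(|w|+1)+1$ membership queries, all on words $\preceq z$.*

*Proof:* We maintain a stuck pair $(s,v)$ with $sv\preceq w$, starting from $(\epsilon,w)$. For each $(s,r)\in\Lambda$, ask whether $rv\in L$. These words satisfy $rv\preceq sv\preceq z$.

Suppose that some answer is positive. Then $v\neq\epsilon$, since otherwise $r$ would be final and $v\in L_r$. Write $v=av'$. Since $av'\notin L_r$, the pair $(ra,v')$ is stuck, and $rav'\preceq w$. Continue with this pair.

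After at most $|w|$ such steps, we reach a stuck pair $(s,v)$ for which no answer is positive. By Lemma 3, $s$ is irreducible. Suppose that some $r\in U$ had the same residual. Then $r\sim s$ by Lemma 1(2). The link $(s,r)$ would be valid and backward, hence in $\Lambda$, and the answer for $rv$ would have been positive. So the residual of $s$ is new.

Add $s$ to $U$, which remains prefix-closed, and ask whether $s\in L$. Here $s\preceq sv\preceq z$. Add to $\Lambda$ all backward links that have $s$ as target or one of the new slots $sa$ as source. The set of missing backward links is unchanged. □

**Lemma 6 (Finish).** *Let the diagram be $\infty$-justified, let the words in $U$ have distinct residuals, and let $\mathcal H$, $\mathcal K$ and $\mathcal H\triangleright\mathcal K$ all accept $L$. Then we can compute $\mathcal R(L)$ with one equivalence query for each non-backward link and one for each word in $U$.*

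*Proof:* Let $\Lambda'\supseteq\Lambda$ be a set of links, with automaton $\mathcal H'$. We claim that $\mathcal H'\triangleright\mathcal K$ accepts exactly $L$ iff all links in $\Lambda'$ are valid. If they are valid, this follows from Lemma 2. Conversely, for $(s,r)\in\Lambda'$, the word $s$ reaches $r$ in $\mathcal H'$. So the splice accepts $sv$ whenever $rv\in L$, which proves the claim.

Thus all links in $\Lambda$ are valid, and $\Lambda$ is exactly the set of valid backward links. We test each non-backward link by adding it alone to $\Lambda$ and querying the splice. We then know all valid links.

Let $\mathcal H_U$ be the automaton with all valid links, and let $\mathcal H_P$ be its restriction to the states in $P\subseteq U$. By Lemma 2, $\mathcal H_U$ accepts only words of $L$. As each $r\in U$ reaches itself, the state $r$ accepts only words of $r^{-1}L$.

We claim that $\mathcal H_P$ accepts $L$ iff every prime residual is the residual of a word in $P$. If the latter holds, $\mathcal H_P$ contains a copy of $\mathcal R(L)$. Conversely, suppose that $\mathcal H_P$ accepts $L$, and let $u^{-1}L$ be prime. It is covered by the residuals of the states that $u$ reaches in $\mathcal H_P$. These are contained in $u^{-1}L$ by Lemma 2, so one of them equals it.

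Since $\mathcal H_U$ contains $\mathcal H$, all primes are represented in $U$. Moreover, $r^{-1}L$ is prime iff $\mathcal H_{U\setminus\{r\}}$ does not accept $L$. For the set $P$ of these words $r$, the automaton $\mathcal H_P$ is $\mathcal R(L)$. □

### 3.3 The Algorithm

NL$^{\min}$ is shown in Table 1. Besides the diagram, it stores the largest answer $z$ received in line 3 and the hypothesis $\mathcal K$ that produced it. A change to the diagram can introduce errors on small words, so the answers need not increase. The automaton $\mathcal K$ preserves what is known about the words below $z$.

```
 1  U := ∅;  Λ := ∅;  z := ε
 2  loop
 3      H := automaton of (U, Λ);  w := EQ(H)
 4      if z ≼ w then  K := H;  z := w
 5      if w is a negative counterexample then
 6          Cut(w)
 7      else
 8          y := EQ(H ▷ K)
 9          if y ≺ z then Cut(y)
10          else if w ≠ ∞ then Grow(w)
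11          else return Finish()
```

**Table 1.** The algorithm NL$^{\min}$

**Theorem 2.** *Let $\preceq$ be admissible, and let $g$ be the size of a smallest prompt NFA for $L$. With any $\preceq$-teacher,* NL$^{\min}$ *returns $\mathcal R(L)$ in time polynomial in $g$, $m$ and $|\Sigma|$. It asks at most*
$$2|\Sigma|g^2+5g+2$$
*equivalence queries, each on an NFA with at most $2g$ states, and $O(g^2(m+|\Sigma|\log m))$ membership queries. If $\preceq$ is a linear order, such as shortlex, the membership queries can be omitted.*

*Proof:* Since $\epsilon$ is minimal, line 4 sets $\mathcal K$ in the first round. After line 4 of every round, $w\preceq z$ and $\mathcal K$ is correct below $z$. We show by induction that the following invariant holds:

> The diagram is $z$-justified, and $U$ consists of irreducible words with distinct residuals.

It holds initially, and line 4 preserves it because $z$ never decreases. It remains to check that the lemmas apply.

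*Line 6.* Apply Lemma 4 to an accepting run on $w$, with $x=w$ and $v=\epsilon$. The last state is final and hence belongs to $L$.

*Line 9.* Here $y\prec z$, so $\mathcal K$ is right about $y$. If $y$ were in $L$, then $\mathcal K$ and the splice would accept it, and it would not be a counterexample. So $y\notin L$, and $y$ is accepted by the splice but not by $\mathcal K$. We can therefore find a factorization $y=xv$ and a run on $x$ to a state $r$ with $rv\in L(\mathcal K)$. By Lemma 2, $rv\preceq y\prec z$, so $rv\in L$. Lemma 4 applies.

*Line 10.* Here $z\preceq y$, so the splice is correct below $z$. Also, $w$ is positive. Lemma 5 applies.

*Line 11.* Here $w=z=y=\infty$. Lemma 6 applies, and the result is $\mathcal R(L)$.

By the invariant and Theorem 1, $|U|\le g$ throughout. This bounds the sizes of the hypotheses. At most $g(1+|\Sigma|g)$ links ever arise, and a deleted link is never restored. Every round but the last adds a word or deletes a backward link, and asks at most two equivalence queries. Together with the queries of Lemma 6, the total is at most
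$$2g(1+|\Sigma|g)+2g+2+g .$$
The bound on membership queries follows from Lemmas 4 and 5. Since $U$ is prefix-closed, its words are shorter than $g$, and the time bound follows.

Finally, all membership queries concern words $\preceq z$. For words $\prec z$, the automaton $\mathcal K$ gives the right answer. In a linear order, the only other such word is $z$ itself, on which $\mathcal K$ is known to be wrong. □

*Remark 1.* The algorithm does not need to know $g$. For the trivial order, $g$ is the number of non-empty residuals. Theorem 2 then recovers the fact, proved in [5], that $\mathcal R(L)$ can be learned from Angluin's teacher in time polynomial in $n$ and $m$.

## 4 NL$^{\min}$ by Means of an Example

We use the languages $L_t=\Sigma^*a\Sigma^t$ over $\Sigma=\{a,b\}$ from [5], for which $k=t+2$ and $n=2^{t+1}$. Table 2 shows a run on $L_1$ under the shortlex order with $b$ before $a$.

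| Round | Answer $w$ | Action |
|---|---|---|
| 1, 2, 3 | $ab$, positive | add the states $\epsilon$, $a$, $ab$ |
| 4, 5 | $abb$, negative | delete $(abb,ab)$ and $(ab,a)$ |
| 6 | $aba$, negative | delete $(aba,ab)$ |
| 7 | $abbb$, negative | delete $(abb,a)$ |
| 8 | $\infty$ | return $\mathcal R(L_1)$ |

**Table 2.** Learning $L_1$ with NL$^{\min}$

After round 3, all backward links are present, and $abb$ has two accepting runs. For the run $\epsilon,a,a,ab$, the words $y_{-1},\dots,y_3$ of Lemma 4 are $abb,abb,abb,ab,ab$. Membership changes at the link $(ab,a)$, which is deleted.

For general $t$, let $J(u)$ be the set of $j\le t$ such that some $a$ in $u$ is followed by exactly $j$ letters. Then $u^{-1}L_t=L_t\cup\bigcup_{j\in J(u)}\Sigma^{t-j}$. This is the union of the residuals of $\epsilon$ and of the words $ab^j$ with $j\in J(u)$, all of which are $\preceq u$. Hence $g=t+2$, and $O(t^2)$ queries suffice.

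The order matters. Put $a$ before $b$, and consider $u=ax$ with $|x|\le t$. Any word $y\preceq u$ with $|x|\in J(y)\subseteq J(u)$ arises from $u$ by changing some letters $a$ to $b$, so it must be $u$ itself. All these words $u$ are therefore irreducible, and $g=n$. Theorem 4 below shows that, under its assumption, no learner can close the gap between $k$ and $g$ for all languages.

## 5 Lower Bounds

In this section, learners may ask membership queries and may be randomized, with success probability at least $2/3$. Hypotheses may be given in any representation that can be evaluated in polynomial time. The comparison with NL\* is in Appendix A.

**Lemma 7.** *Let $X\subseteq W\subseteq\Sigma^*$, with $X$ finite and non-empty. Let the language $M$ be fixed outside $X$, and let $M\cap X$ be uniformly random. An algorithm may ask membership queries for $M$. It may also submit a hypothesis and receive the shortlex-least word of $W$ on which it differs from $M$. The probability that, within $N$ queries, it submits a hypothesis agreeing with $M$ on $W$ is at most $2N/|X|$.*

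*Proof:* Draw the membership bit of a word in $X$ only when it is needed, and answer a hypothesis by scanning $W$ in order. Each newly drawn bit ends the scan with probability $1/2$. So a query draws at most two bits in expectation, whatever happened before. Agreement on $W$ is established only when all $|X|$ bits have been drawn. Apply Markov's inequality. □

### 5.1 The Number of Queries

**Theorem 3.** *Let $|\Sigma|\ge2$. Learning the prompt NFA with $4t$ states from a shortlex teacher requires at least $|\Sigma|t^2/3-1$ queries in total.*

*Proof:* Let $X=\{a^{t+i}b\sigma a^j\mid 0\le i,j<t,\ \sigma\in\Sigma\}$, and consider the languages $\{ba^{t-1}\}\cup B$ with $B\subseteq X$.

Take $3t$ states that deterministically read the words $a^{t+i}b$. Add $t$ states $q_j$, where $q_j$ is reached by $ba^{t-1-j}$ and accepts only $a^j$. For each word $a^{t+i}b\sigma a^j\in B$, add a $\sigma$-transition from the state of $a^{t+i}b$ to $q_j$. The new access words of $q_j$ are longer than $t$, so the NFA is prompt even for the length order.

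Apply Lemma 7 with $W=\Sigma^*$, counting the learner's output as one more query. □

### 5.2 The Two Conditions of Theorem 2

We use pseudorandom generators in $\mathrm{NC}^0$ with polynomial stretch, as in [13, 14]. By composition, any polynomial stretch can be increased to a quadratic one.

**Assumption (Local Generator).** *There are a constant $d$ and maps $G:\{0,1\}^\lambda\to\{0,1\}^{\lambda^2}$, one for each $\lambda$, such that each output bit depends on at most $d$ input bits. On a uniform input, polynomial-size circuits distinguish the output from a uniform string only with negligible advantage.*

Local generators were applied to the learning of automata in [7]. We combine the tree construction of [11] with repetition of the input [17], and use non-determinism to accept all malformed words, as in [2]. We also need the words to have logarithmic length, so that a reduction can find least counterexamples by exhaustive search.

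Let $\Sigma=\{a,b\}$, let $\lambda$ be a power of two, and let $c\geq1$ be a constant integer. Put $e=d^c$ and $\ell=ec\log_2\lambda$. Define
$$X=\{y^e\mid y\in\Sigma^{c\log_2\lambda}\},\qquad M_B=(\Sigma^\ell\setminus X)\cup B\quad\text{for }B\subseteq X .$$
Thus $|X|=\lambda^c$.

**Lemma 8.** *Under the assumption, there is a distribution on sets $B\subseteq X$ whose characteristic vector is pseudorandom, such that $M_B$ always has an NFA with $O(\lambda^2)$ states. The hidden constant depends only on $c$ and $d$.*

*Proof:* Split the output of $G$ into $\lambda$ blocks $G_1,\dots,G_\lambda$ of $\lambda$ bits. Read $y$ as a sequence of indices $j_1,\dots,j_c$. For a uniform seed $\zeta$, put $y^e$ into $B$ iff the first bit of $G_{j_1}(G_{j_2}(\cdots G_{j_c}(\zeta)\cdots))$ is $1$. The whole vector comes from a tree of polynomially many applications of $G$. Replacing these by uniform strings one at a time, from the root down, shows that it is pseudorandom.

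Bit $i$ of $G_j(x)$ is a function of $d$ bits of $x$. Both the function and the positions are determined by $(i,j)$. Unfolding this $c$ times expresses the bit for $y$ as a $d$-ary formula of depth $c$, whose $e$ leaves are bits of $\zeta$.

A DFA with $\zeta$ built in uses each copy of $y$ to follow one path of this formula from the root to a leaf. It holds the current position $i$ and reads the next index $j$. It then records the function at this node and replaces $i$ by the position of the required child. At a leaf, it records the seed bit. At the end, it evaluates the formula, and it rejects all words whose length is not $\ell$. A state consists of $i$, a partly read index, and a record of constant size. So $O(\lambda^2)$ states suffice.

A word of length $\ell$ lies outside $X$ iff two of its letters at distance $c\log_2\lambda$ differ. An NFA with $O(\ell^2)$ states accepts exactly these words. Take the union of the two automata. □

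**Theorem 4.** *Under the assumption, neither of the following is possible in time polynomial in $m$ and the size of the target automaton, even over two letters:*

1. *learning the NFA that are prompt for the length order from a teacher who returns arbitrary counterexamples;*
2. *learning, from a shortlex teacher, the RFSA in which every shortest access word of a state leads to at most two states.*

*In particular, $g$ cannot be replaced by $k$ in the time bound of Theorem 2.*

*Proof:* **The targets.** Pad the NFA of Lemma 8 to $2^h=O(\lambda^2)$ states, with $h\geq1$ independent of $B$, and name the states by the words $q\in\Sigma^h$. For $\pi\in\Sigma^\lambda$ and a number $T$, define
$$L_B=aa\Sigma^h\Sigma^*\ \cup\ b^TM_B,\qquad L_{B,\pi}=L_B\ \cup\ \bigcup_{q}ab\,\pi\,q\,L_q .$$
To accept $L_{B,\pi}$, take the prefix tree of the words $aaq$, $ab\pi q$ and $b^T$, and redirect its last transitions as follows:

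- $aaq$ leads to a new state $\top$ that accepts every word;
- $ab\pi q$ leads to $q$;
- $b^T$ leads to the initial states of the NFA for $M_B$.

Each state is the only state reached by some word, so this is an RFSA.

For part 1, let $T=\lambda+h+3$. Then $ab\pi q$ is the only shortest access word of $q$, and the automaton is prompt. Put $W=b^T\Sigma^\ell$. The teacher returns the least counterexample in $W$ whenever there is one.

For part 2, let $T=h+3$, and let $aaq$ lead to $q$ as well as to $\top$. This changes the language of no state. The only shortest access word of $q$ is now $aaq$, and it leads to two states. So the automaton belongs to the stated class. Let $W$ consist of all words of length at most $T+\ell$. The shortlex teacher returns the least counterexample in $W$ whenever there is one.

In both cases, $W$ has polynomial size. For large $\lambda$, no word of $W$ begins with $ab\pi$, and $\lambda^3$ bounds both the size of the automaton and the lengths of the words in $W$.

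**The distinguisher.** Suppose that a learner exists. As long as its counterexamples come from $W$, it takes at most $\lambda^\beta$ steps, for an integer $\beta$ that does not depend on $c$. Choose $c=\beta+1$.

Given the characteristic vector of any $B\subseteq X$, run the learner for $\lambda^\beta$ steps. Answer membership queries according to $L_B$. Answer a hypothesis with the least word of $W$ on which it differs from $L_B$, and accept if there is none. Treat the learner's output as a last hypothesis. This takes polynomial time.

If $B$ is uniform, Lemma 7 bounds the acceptance probability by $2(\lambda^\beta+1)/\lambda^c=o(1)$.

Now let $B$ be drawn as in Lemma 8, and choose $\pi$ uniformly and independently. The simulation does not depend on $\pi$. So, except with probability $\lambda^\beta2^{-\lambda}$, no membership query begins with $ab\pi$. In that case, the simulation coincides with a run on the target $L_{B,\pi}$ until it accepts. Within $\lambda^\beta$ steps, a successful run produces a hypothesis that is correct on $W$. Hence the acceptance probability is at least $2/3-o(1)$, contradicting Lemma 8. □

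## 6 Conclusion

With minimal counterexamples, the canonical RFSA can be learned at a cost polynomial in the size of the smallest prompt NFA. That automaton is never larger than the minimal DFA and can be exponentially smaller. For least counterexamples, the query complexity is $\Theta(|\Sigma|g^2)$. Assuming local generators, polynomial time is lost as soon as the first word reaching a state may also reach one other state.

The same assumption separates two teachers that both suffice for DFA. Prompt NFA can be learned from least counterexamples alone, but not from arbitrary counterexamples together with membership queries.

We have not implemented NL$^{\min}$. It remains to be seen how close $g$ is to $k$ for random regular expressions and for the languages that arise in verification.

## A An example where NL\* builds an exponential table from shortest counterexamples

NL\* maintains a prefix-closed set $U$ and a set $V$ of columns, both initially $\{\epsilon\}$. The *row* of a word $u$ is $\{v\in V\mid uv\in L\}$. We use the following facts from [5, Table 1].

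- After a counterexample, all its suffixes are added to $V$.
- A word of $U\Sigma$ is added to $U$ only if no word of $U$ has the same row.
- Any other new column has the form $\sigma v$, where $\sigma\in\Sigma$, $v\in V$, and $u\sigma v\in L$ for some $u\in U$.
- An equivalence query is asked only when every row of a word in $U\Sigma$ is a union of rows of words in $U$.

**Proposition 2.** *For every $t\ge2$, there is a language over $\{a,b,c\}$ with $g=O(t^2)$ for the length and shortlex orders, on which* NL\* *with shortest counterexamples has $|U|\ge2^t$ at its second equivalence query.*

*Proof:* **The language.** Let $p=2t+1$. For $x=x_1\cdots x_i\in\{a,b\}^{\le t}$, put $e_0(x)=p$. For $1\le j\le i$, put $e_j(x)=p+2j-1$ if $x_j=a$, and $e_j(x)=p+2j$ otherwise. Let $I(x)=\{e_0(x),\dots,e_i(x)\}$. This is a subset of $[p,2p-1]$, and $I(x')\subseteq I(x)$ iff $x'$ is a prefix of $x$. Define
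$$M_j=\{xc^{e_j(x)}\mid x\in\{a,b\}^*,\ j\le|x|\le t\},$$
$$L=c^{2p}c^*\ \cup\ \bigcup_{j=0}^t c^{2p}b\,M_j\ \cup\ \bigcup_{j=0}^t a^{p+j}b\,M_j .$$

Each $M_j$ has a DFA with $O(t)$ states. Take disjoint copies of these, together with a deterministic part that accepts $c^{2p}c^*$ and reads the prefixes. The word $a^{p+j}b$ enters the $j$-th copy alone, and the longer word $c^{2p}b$ enters all copies. This NFA has $O(t^2)$ states and is prompt for the length order.

**The run.** The first hypothesis of NL\* accepts nothing. The only shortest counterexample is $c^{2p}$, so the columns become $c^0,\dots,c^{2p}$. We claim that, until the next equivalence query, no column contains the factor $a^{t+1}$, and no word of $U$ other than $a$ begins with $a$.

While this holds, the words of $U\cup U\Sigma$ that begin with $a$ have length at most two. Their rows are empty, because $p-2\ge t+1$. So if $a\in U$, none of its extensions is added to $U$. Moreover, a new column is a suffix of a word of $L$ that begins with $c$, and such words have no factor $a^{t+1}$. This proves the claim.

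For $u\in U\cup U\Sigma$, call $\{e\le2p\mid uc^e\in L\}$ the *trace* of $u$. The non-empty traces are of three kinds:

1. The trace of $c^i$ is $[\max(2p-i,0),\,2p]$.
2. The trace of $c^{2p}bx$, for $x\in\{a,b\}^{\le t}$, is $I(x)$.
3. The trace of $c^{2p}bxc^i$, for $i\ge1$, is $I(x)$ shifted down by $i$, with negative numbers removed. If non-empty, it contains a number below $p$.

Consider the table at the second equivalence query, and the prefix-closed set
$$Y=\{c^i\mid i\le2p\}\ \cup\ c^{2p}b\{a,b\}^{\le t}.$$
Suppose that $Y\not\subseteq U$, and let $y$ be a shortest word of $Y\setminus U$. Then $y\in U\Sigma$, so its trace is a union of traces of words in $U$. No word of $U$ has $y$ as a prefix.

If $y=c^i$, the only words of $U$ with non-empty traces are the $c^{i'}$ with $i'<i$. None of these traces contains $2p-i$.

If $y=c^{2p}bx$, the only available non-empty traces contained in $I(x)$ are the sets $I(x')$ for proper prefixes $x'$ of $x$. None of them contains $\max I(x)$.

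Both cases are impossible, so $Y\subseteq U$ and $|U|\ge2^t$. □

On these languages, NL$^{\min}$ asks $O(t^4)$ equivalence queries and never builds an automaton with more than $O(t^2)$ states.
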